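# How Much Direction Survives: On the Rate–Distortion Limit of Graph Summarization and an Asymptotically Sharp Max-Cut Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a directed graph merges its vertices into $k$ compressed nodes and reconstructs each edge from the relation between the nodes of its endpoints. We determine, asymptotically as $k\to\infty$, how much edge information a summary can preserve in the worst case. Consider any loss that is a sum over vertex pairs, with relations encoded in $\mathbb Z_N$ for an odd prime $N$. The gain over a random reconstruction is governed by a convex program with one entropy constraint per vertex set. For large $k$, one explicit $k$-node summarized graph attains a fraction $1-O((\ln N/\ln k)^{1/4})$ of this program on every input, whatever its size, degrees and weights. A randomized polynomial-time algorithm achieves this in expectation. The converse matches for summarized graphs fixed in advance, and holds up to an explicit additive term for those chosen from the input. One consequence is a directed Max-Cut principle: as $k\to\infty$ with $m\ge k^4$, every oriented graph with $m$ edges has a $k$-partition with total net flow $(1-o(1))(2m)^{3/4}\sqrt{\ln k}$, and this is best possible.

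## 1 Introduction

Clustering by a Min-Cut criterion hides most edges inside the clusters. Xu, Niu, Hyvärinen and Sugiyama [21] proposed the opposite approach for directed graphs: group the vertices so that the directed relations between groups reconstruct the edges well. They related this to a Max-Cut criterion and studied graphs that have an exact summary.

Most graphs have no small exact summary, which leaves a basic question. *How much of the edge information of an arbitrary directed graph can $k$ compressed nodes preserve, and can an efficient algorithm preserve that much?* The answer also calibrates the method, since a value that every orientation attains is no evidence of group structure.

Information theory suggests a limit. The assignment of a vertex set $A$ carries at most $|A|\ln k$ nats about the edges inside $A$. However, a summary is much more restricted than the codes of rate–distortion theory [5, 19]. Its decoder sees two labels and nothing else. It does not know which vertices carry them, and the degrees may be arbitrarily large compared with $k$. We show that this restriction is asymptotically free: the entropy constraints, taken over all $A$, are the only obstruction.

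Previous work on summarization gives heuristics [15], approximation ratios [18], and recovery guarantees in planted directed models [8]. It does not determine the size of the optimum. Extremal results in the spirit of Edwards' Max-Cut bound [9] are known for rankings. The excess of forward over backward edges that can be guaranteed is of order $n^{3/2}$ for tournaments [10, 20] and $m^{3/4}$ for oriented graphs with $m$ edges [4, 11]. See also [3] for bounded-degree constraint satisfaction. These results give orders of magnitude, without a trade-off in $k$.

Preserving every direction is the oriented colouring problem [7, 16]. The closest result to ours is that of Guśpiel and Gutowski [13] on lossless maps of edge-coloured graphs. For classes of bounded acyclic chromatic number, they show that the density controls the size of a universal target as the number of edge colours grows. Our result is lossy and makes no assumption on the graph. Its error is multiplicative, so it remains sharp when each edge receives only a tiny fraction of a bit.

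The construction uses several known ideas:

- storing each edge at one endpoint along a balanced orientation [13, 14];
- splitting a user into ordered copies, as in rate splitting [17];
- inner products as extractors [6].

The converse is the entropy argument familiar from random access codes [2]. The main new step, Lemma 4, transfers a sequential algorithm from random to worst-case inputs. Either a short pad makes the input behave like a random one, or the input has large cut norm and a very small summary already does well.

Section 2 fixes the notation and the criteria. Section 3 gives the convex program and the algorithms. Section 4 states the main theorems, Section 5 evaluates them in concrete cases, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations and Definitions

A weighted directed graph on a set $V$ of $n$ vertices is a real skew-symmetric matrix $T$, where $T_{uv}>0$ denotes an edge from $u$ to $v$. It is an *oriented graph* if its entries lie in $\{0,\pm1\}$. Sums over $e=uv$ run over unordered pairs, each written in one fixed order.

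A *summary of size $k$* consists of a node-compression $\phi:V\to C$ with $|C|\le k$ and a skew-symmetric matrix $S$ indexed by $C$, the *summarized graph*. It reconstructs $T_{uv}$ as $S_{\phi(u)\phi(v)}$.

Throughout, $N$ is an odd prime. For a distribution $P$ and a function $f$ on $\mathbb Z_N$, write
$$D(P)=\sum_aP(a)\ln (NP(a)),\qquad \langle P,f\rangle=\sum_aP(a)f(a).$$

### 2.2 Influence Preserving Criteria

We use three criteria.

- The *direction error* $L_d$ of [21] counts the pairs with $\operatorname{sgn}S_{\phi(u)\phi(v)}\ne\operatorname{sgn}T_{uv}$. Absent edges have sign $0$.
- The *factorization error* of [21] is $L_F=\|T-USU^\top\|_F^2$, with $U\ge0$ and $U^\top U=I_k$.
- The *Max-Cut value* is the largest total net flow between compressed nodes:
$$\mathrm{Cut}_k(T)=\max_\phi\sum_{I<J}\Big|\sum_{\phi(u)=I,\ \phi(v)=J}T_{uv}\Big|=\max_{\phi,S}\sum_{uv}T_{uv}S_{\phi(u)\phi(v)}.$$
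Here $S$ ranges over oriented graphs, or equivalently tournaments, on $k$ nodes. So $\mathrm{Cut}_k$ is the weight of the preserved edges minus the weight of the reversed edges.

To treat all losses together, we encode relations by symbols. A *table* is a skew-symmetric matrix $H$ over $\mathbb Z_N$. A *score* on $V$ is a family of functions $g_{uv}:\mathbb Z_N\to\mathbb R$ with
$$g_{vu}(a)=g_{uv}(-a),\qquad \sum_ag_{uv}(a)=0,\qquad g_{vv}=0 .$$
The *value* of $\phi$ is $\sum_{uv}g_{uv}(H_{\phi(u)\phi(v)})$. Its maximum over $\phi$ is $\mathrm{val}(g,H)$.

Take any loss with $\ell(-x,-y)=\ell(x,y)$ and any odd map $F:\mathbb Z_N\to\mathbb R$. Then
$$g_{uv}(a)=\frac1N\sum_b\ell(T_{uv},F(b))-\ell(T_{uv},F(a))\tag{1}$$
is a score. The value of $\phi$ is the reconstruction error that the summary $(\phi,F(H))$ saves compared with uniformly random symbols. Pairs may also be weighted or ignored.

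## 3 Learning the Summarization

### 3.1 The Entropy-Constrained Objective

We replace the symbol on each pair by a distribution $P_e$, with the convention $P_{vu}(a)=P_{uv}(-a)$. Define
$$\Psi(g,R)=\max_P\sum_e\langle P_e,g_e\rangle\quad\text{s.t.}\quad\sum_{e\subseteq A}D(P_e)\le R|A|\quad\forall A\subseteq V.\tag{2}$$
This is a convex program. Mixing each $P_e$ with the uniform distribution shows that
$$\Psi(g,\theta R)\ge\theta\,\Psi(g,R)\ge0\qquad(0\le\theta\le1).\tag{3}$$

### 3.2 Learning Algorithms

**The summarized graph.** Let $q$ be the largest integer with $N^{q^4+35q^3}\le k$, and assume $q\ge10$. Put $j=q^2+4q$, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$.

- A *key* is a tuple $c=(\alpha,\beta,\kappa,y)\in\mathcal K=\mathbb Z_q\times\mathbb Z_q\times\{1,\dots,q^4\}\times\mathbb Z_N^j$.
- A *word* of length $p\ge1$ is a list $x=(x_0,\dots,x_{p-1})$ of affine functions $\mathbb Z_N^j\to\mathbb Z_N$. It is evaluated at a key by $x(c)=x_{\kappa\bmod p}(y)$.
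- A *pad* is an element of $\mathcal P=\mathbb Z_N^{14q^2}\times\mathbb Z_N^{14q^2}$. For two pads, put $\omega(s,s')=s_1\cdot s_2'-s_2\cdot s_1'$.

A *main node* is a tuple $I=(c,(x^t,s^t)_{t\in\mathbb Z_q})$ of a key, $q$ words of total length at most $q^2+q$, and $q$ pads. For main nodes $I$ and $\tilde I$, set
$$H_{I\tilde I}=x^{t}(\tilde c)-\tilde x^{\tilde t}(c)+\omega(s^t,\tilde s^{\tilde t}),\qquad t=\alpha+\tilde\beta,\quad \tilde t=\tilde\alpha+\beta\quad\text{in }\mathbb Z_q.\tag{4}$$

There are also $3N^2$ *spare nodes* $(a,i,z)\in\mathbb Z_N\times\{0,1,2\}\times\mathbb Z_N$. The entry from $(a,1,z)$ to $(a,2,\tilde z)$ is $a$, and the reverse entry is $-a$. Every other entry between spare nodes is $z-\tilde z$. Entries between main and spare nodes are $0$.

The table $H$ is skew-symmetric and depends only on $N$ and $k$.

**The node-compression.** Each vertex is split into $q$ copies, and the copies are ordered. By (4), the later end of a pair can control its symbol, so the decoder need not know which end is in charge. Integer heights $h_v$ determine the order and balance the work. Given numbers $d_e$, define the *loads*
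$$\lambda_{v,t}=\frac1q\sum_{u\ne v} d_{uv}\Pr_{t'}[h_v+t<h_u+t'],\qquad\lambda_v=\sum_t\lambda_{v,t},$$
where $t'$ is uniform on $\{0,\dots,q-1\}$.

> **Algorithm 1** (summarization). *Input:* a score $g$ and a size $k$.
>
> 1. Find distributions $P_e$ and numbers $d_e\in[0,1]$ such that
>    - $D(P_e)\le d_e\ln N$ and $\langle P_e,g_e\rangle\ge0$ for all $e$;
>    - $\sum_{e\subseteq A}d_e\le q^4|A|$ for all $A$;
>    - $\sum_e\langle P_e,g_e\rangle\ge(1-1/q)\Psi(g,q^4\ln N)$.
> 2. Start from $h=0$. While some $v$ has $\lambda_v>q^4+1$, raise $h_v$ by one. Then set $p_{v,t}=\lfloor\lambda_{v,t}/q^2\rfloor+1$.
> 3. Draw independent uniform keys $c_v$. Order $W=V\times\mathbb Z_q$ by decreasing *height* $h_v+t$, breaking ties in a fixed way.
> 4. Define a score $g'$ on $W$ by placing $g_{vu}$ between $(v,\alpha_v+\beta_u)$ and $(u,\alpha_u+\beta_v)$, and zero elsewhere.
> 5. Run Algorithm 2 on $g'$, giving $(v,t)$ the key $c_v$ and the words of length $p_{v,t}$. Map $v$ to the main node formed by $c_v$ and the words and pads of its copies.
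> 6. Return the better of this map and the map into the spare nodes given by Lemma 5.

Earlier choices could combine to cancel the signal available to a later copy. Algorithm 2 therefore lets each copy respond to exactly uniform symbols, coupled to the true ones.

> **Algorithm 2** (padded greedy choice). *Input:* a score $g$ on an ordered set $W$, keys $c_v$, and finite non-empty sets of words $\mathcal X_v$.
>
> For each $v\in W$ in order:
>
> 1. For each pad $s$ and each $u<v$, put $m_{vu}^s=\omega(s,s_u)-x_u(c_v)$. Let $\mu_{vu}^s$ be the law of $\omega(s,s')-X_u^{s'}(c_v)$ for a uniform pad $s'$.
> 2. Take a maximal coupling of $\mu^s_{vu}$ with the uniform law on $\mathbb Z_N$. Using fresh coins, draw its second coordinate $\xi_{vu}^s$ given that the first equals $m^s_{vu}$.
> 3. For each $s$, let $X_v^s\in\mathcal X_v$ maximize $\sum_{u<v}g_{vu}(x(c_u)+\xi_{vu}^s)$.
> 4. Draw a uniform pad $s_v$ and put $x_v=X_v^{s_v}$.

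## 4 Theoretical Analysis

### 4.1 Rate–Distortion Analysis

**Theorem 1** (achievability). *Let $N$ be an odd prime and $k\ge2$. Suppose that $\varepsilon=60(\ln N/\ln k)^{1/4}<1$. The table $H$ of Section 3.2 has at most $k$ nodes, and every score $g$ on every finite set satisfies*
$$\mathrm{val}(g,H)\ge(1-\varepsilon)\,\Psi(g,\ln k).$$
*The expected value of the output of Algorithm 1 satisfies the same bound. For rational $g$, its expected running time is polynomial in $k$ and the input size.*

The proof balances the loads, solves the problem for random symbols, and then removes the randomness assumption with the pads.

For the converse, call $g^\sigma_{uv}(a)=g_{uv}(a+\sigma_{uv})$, where $\sigma_{vu}=-\sigma_{uv}$, a *shift* of $g$. Shifts do not change $\Psi$.

**Theorem 2** (converse). *Let the $\sigma_e\in\mathbb Z_N$ be independent and uniform. Every fixed table $H'$ on at most $k$ nodes satisfies $\mathbb E\,\mathrm{val}(g^\sigma,H')\le\Psi(g,\ln k)$. If the table may depend on the input, then*
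$$\mathbb E\max_{H'}\mathrm{val}(g^\sigma,H')\le\Psi(g,\ln k)+k\Big(\ln N\sum_e\|g_e\|_\infty^2\Big)^{1/2}.$$

Under the assumption of Theorem 1, every score therefore satisfies
$$(1-\varepsilon)\Psi(g,\ln k)\le\max_{H'}\min_\sigma\mathrm{val}(g^\sigma,H')\le\Psi(g,\ln k).$$
The guarantee also holds pair by pair.

**Corollary 1.** *In the setting of Theorem 1, let $(P_e)$ satisfy the constraints of (2) with $R=\ln k$. There is a random $\phi$ such that, for every pair $uv$, the symbol $H_{\phi(u)\phi(v)}$ has law exactly $(1-\varepsilon)P_{uv}+\varepsilon\,\mathrm{Unif}$.*

*Proof.* The attainable families of laws form a polytope. If the stated family were outside it, a linear functional would be larger at this family than anywhere on the polytope. After subtracting a constant on each pair, that functional is a score, and it contradicts Theorem 1. ∎

### 4.2 Max-Cut Analysis

Let $D_2(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)$, so that $D_2(\rho)\sim\rho^2/2$ near $0$. For weights $w_e\ge0$, define
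$$\Psi_{\rm cut}(w,k)=\max_{0\le\rho_e\le1}\sum_ew_e\rho_e\quad\text{s.t.}\quad\sum_{e\subseteq A}D_2(\rho_e)\le|A|\ln k\quad\forall A\subseteq V.$$
An *orientation* of $w$ is a graph $T$ with $|T_e|=w_e$ for all $e$.

**Theorem 3** (Max-Cut principle). *There are numbers $\varepsilon_k=O((\ln\ln k/\ln k)^{1/4})$ such that, for all sufficiently large $k$, all $n$ and all weights $w$,*
$$(1-\varepsilon_k)\Psi_{\rm cut}(w,k)\le\min_T\mathrm{Cut}_k(T)\le\mathbb E_T\,\mathrm{Cut}_k(T)\le\Psi_{\rm cut}(w,k)+k\|w\|_2 .$$
*The minimum and the uniform average are over the orientations of $w$. Algorithm 1 attains the lower bound in expectation, with a summarized graph that depends only on $k$.*

For unweighted graphs with enough edges, the additive term is always negligible.

**Corollary 2.** *Let $k\to\infty$ and $m\ge k^4$. The following hold uniformly.*

1. *For every undirected graph with $m$ edges of weight one, both the minimum and the average of $\mathrm{Cut}_k$ over its orientations are $(1+o(1))\Psi_{\rm cut}$.*
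2. *If the graph is $d$-regular, then $\Psi_{\rm cut}=\rho m$, where $D_2(\rho)=\min\{\ln2,(2\ln k)/d\}$.*
3. *The minimum of $\mathrm{Cut}_k$ over all oriented graphs with $m$ edges is $(1+o(1))(2m)^{3/4}\sqrt{\ln k}$.*

In this range, random directions are asymptotically the hardest to summarize on every underlying graph. On random directions, Algorithm 1 is asymptotically as good in expectation as exhaustive search.

## 5 Examples and Results

We first determine the worst case of the two criteria of [21].

**Corollary 3.** *Let $k\to\infty$ with $k\le\sqrt n$.*

1. *Over oriented graphs on $n$ vertices,*
$$\max_T\min_{\phi,S}L_d=\frac23\binom n2-\Big(\frac{\sqrt2}3+o(1)\Big)n^{3/2}\sqrt{\ln k}.$$
2. *Over tournaments on $n$ vertices,*
$$\max_T\min_{U,S}L_F=n(n-1)-(4+o(1))\,n\ln k .$$
*The same formula holds when the columns of $U$ must be normalized indicator vectors.*

For independent edge weights, summaries reach Shannon's bound for unrestricted compression. Let $X$ be a symmetric real random variable with finite support. Let $\mathcal Y=-\mathcal Y$ be a finite set of reals containing $0$, and let $\ell(-x,-y)=\ell(x,y)$ be a real-valued loss. With $\mathbb I$ denoting mutual information, the distortion–rate function is
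$$\Delta(r)=\min\{\mathbb E\,\ell(X,Y):\ Y\in\mathcal Y,\ \mathbb I(X;Y)\le r\}.$$

**Corollary 4.** *Give the $m$ edges of any $d$-regular graph independent weights distributed as $X$. Suppose that $k\to\infty$, $(2\ln k)/d\to r\in(0,\infty)$ and $k^2=o(m)$. Among summaries of size $k$ with relations in $\mathcal Y$, the least average loss over the $m$ edges has expectation $\Delta(r)+o(1)$.*

## 6 Conclusion and Future Work

For large $k$, a convex entropy program describes the worst-case edge information that a $k$-node summary preserves. One summarized graph and one efficient algorithm attain it asymptotically on all inputs.

The results have three limitations. The error term is small only for extremely large $k$, so the construction is not a practical method. The guarantee is a worst-case one, and structured inputs may have much better summaries. Finally, an input-dependent summarized graph stores information of its own, and our bounds do not match when the additive term in Theorem 2 dominates. That regime and the optimal rate of convergence are left open.

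## A Additional Lemmas and Proofs

### Balancing and coding

**Lemma 1** (heights). *Step 2 of Algorithm 1 stops after at most $q^5n$ increments. It gives $\sum_tp_{v,t}\le q^2+q$ for every $v$.*

*Proof.* With $t,t'$ independent and uniform on $\{0,\dots,q-1\}$, put
$$\Phi(h)=q^4\sum_vh_v-\sum_{uv}d_{uv}\,\mathbb E\min(h_v+t,h_u+t').$$
Apply the constraint on $(d_e)$ to each set $\{v:h_v\ge i\}$ and sum over $i\ge1$. This gives $\sum_{uv}d_{uv}\min(h_u,h_v)\le q^4\sum_vh_v$. Hence $\Phi\ge-q\sum_ed_e\ge-q^5n$, while $\Phi(0)\le0$.

Raising $h_v$ increases $\min(h_v+t,h_u+t')$ by one exactly when $h_v+t<h_u+t'$. So each increment changes $\Phi$ by $q^4-\lambda_v<-1$. At termination, $\sum_tp_{v,t}\le\lfloor(q^4+1)/q^2\rfloor+q=q^2+q$. ∎

**Lemma 2** (one affine function). *Let $f_i$ be finitely many mean-zero functions on $\mathbb Z_N$, and let*
$$\psi=\max\Big\{\sum_i\langle P_i,f_i\rangle:\ \sum_iD(P_i)\le q^2\ln N\Big\}.$$
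*For independent uniform $y_i\in\mathbb Z_N^j$ and $\xi_i\in\mathbb Z_N$,*
$$\mathbb E\max_{x\ \mathrm{affine}}\sum_if_i(x(y_i)+\xi_i)\ge(1-4/q)\psi .$$

*Proof.* Write $B=\ln N>1$, $r=q^2B$ and $Z=\sum_if_i(\xi_i)$. We first show that
$$\Pr[Z\ge(1-3/q)\psi]\ge\tfrac23N^{-q^2-3q}.\tag{5}$$

Let $P_i^b\propto e^{bf_i}$. Suppose that $\sum_iD(P_i^b)<r$ for all $b>0$. Letting $b\to\infty$ gives $\Pr[Z=\max Z]\ge e^{-r}$, and (5) follows because $\max Z\ge\psi$.

Otherwise choose $b>0$ with $\sum_iD(P_i^b)=r$. The log-likelihood ratio of $\prod_iP_i^b$ to the uniform law is $Y=bZ-K$, where $K=\ln\mathbb Ee^{bZ}\ge0$. Its mean under this tilted law is $r$. By the Gibbs variational inequality, every feasible family satisfies $b\sum_i\langle P_i,f_i\rangle\le r+K$, with equality for $(P^b_i)$. Thus $b\psi=r+K\ge r$ and $Z=\psi+(Y-r)/b$.

For real $z$ we have $z^2\le(2+z_+)(e^{-z}-1+z)$. For $z\le0$ this follows from Taylor's formula, and for $z\ge0$ from $e^{-z}\ge(2-z)/(2+z)$. Apply it to $z=\ln(NP_i^b(a))\le B$ and average under $P_i^b$. The second moment of $z$ is then at most $(2+B)D(P_i^b)$. So the tilted variance of $Y$ is at most $(2+B)r\le3q^2B^2$.

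By Chebyshev's inequality, the event $|Y-r|\le3qB$ has tilted probability at least $2/3$. Its uniform probability is therefore at least $\frac23e^{-r-3qB}$. On this event, $Z\ge\psi-3qB/b\ge(1-3/q)\psi$. This proves (5).

As $x$ ranges over the $N^j$ linear functions, the vectors $(x(y_i)+\xi_i)_i$ are uniform and pairwise independent. By (5), the expected number of them reaching $(1-3/q)\psi$ is at least $\frac23N^q\ge q$. By Chebyshev's inequality, at least one does so with probability at least $1-1/q$. Averaging over constant functions shows that the maximum over affine functions is never negative. The lemma follows. ∎

For an input of Algorithm 2, define the *random-symbol value*
$$\mathcal R=\sum_{v\in W}\mathbb E_\xi\max_{x\in\mathcal X_v}\sum_{u<v}g_{vu}(x(c_u)+\xi_u),$$
where the $\xi_u\in\mathbb Z_N$ are independent and uniform.

**Lemma 3** (splitting). *For the input passed to Algorithm 2 by Algorithm 1, the expectation over the keys satisfies*
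$$\mathbb E\,\mathcal R\ge(1-8/q)\sum_e\langle P_e,g_e\rangle .$$

*Proof.* A pair $uv$ of $V$ joins two copies. If the later one is $(v,t)$, assign the pair to the *block* $(v,t,\kappa_u\bmod p_{v,t})$. Call the pair *charged* if the two copies have different heights. Their indices are independent and uniform, so this has probability at least $1-1/q$.

Each block has its own affine function, so $\mathcal R$ is a sum over blocks. The assignment to blocks does not involve the vectors $y_u$. Hence Lemma 2 applies to each block when we average over these vectors.

Let $\Lambda$ be the sum of $d_e$ over the charged pairs of a block, and let $\theta=\min(1,q^2/\Lambda)$. Use $\theta P_e+(1-\theta)\mathrm{Unif}$ on these pairs and the uniform law on the others. By convexity, this family is feasible in Lemma 2. So the block contributes at least $(1-4/q)\,\theta\sum_{e\ \rm charged}\langle P_e,g_e\rangle$.

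Now condition on keys $c_u,c_v$ for which $uv$ is charged to a block $(v,t,i)$. Then $\Lambda-d_{uv}$ is a sum of independent variables in $[0,1]$, one for each other vertex. Its mean, and hence also its variance, is at most
$$\lambda_{v,t}\big(1/p_{v,t}+q^{-4}\big)\le q^2+2 .$$
Therefore $\mathbb E(\Lambda-q^2)_+\le3+\sqrt{q^2+2}\le3q$. Since $\theta\ge1-(\Lambda-q^2)_+/q^2$, the conditional mean of $\theta$ is at least $1-3/q$.

Finally, sum over the pairs, using $\langle P_e,g_e\rangle\ge0$ and $(1-4/q)(1-1/q)(1-3/q)\ge1-8/q$. ∎

### From random to worst-case inputs

For a matrix $G$, let
$$\gamma(G)=\sup\Big|\sum_{v,u}G_{vu}\langle \mathbf a_v,\mathbf b_u\rangle\Big|,$$
where the vectors lie in the unit ball of a complex Hilbert space. For real $G$, real Hilbert spaces give the same value, as one sees by rotating the phase and taking real parts. For a score, put $G^a=(g_{vu}(a))_{v,u}$ and $\gamma(g)=\max_a\gamma(G^a)$.

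**Lemma 4** (pads). *Let $Q=|\mathcal K|$ and $\delta=|\mathcal P|^{-1/2}$. On every input, Algorithm 2 satisfies*
$$\mathbb E\sum_{u<v}g_{vu}\big(x_v(c_u)-x_u(c_v)+\omega(s_v,s_u)\big)\ge\mathcal R-2Q^2N^3\sqrt\delta\,\gamma(g).$$

*Proof.* The pad $s_v$ is independent of everything computed before it. So the left side equals
$$\mathbb E\sum_v\operatorname{avg}_s\sum_{u<v}g_{vu}\big(X_v^s(c_u)+m^s_{vu}\big).\tag{6}$$

*A Fourier estimate.* For a non-trivial character $\chi$ of $\mathbb Z_N$, put $\Omega_\chi f(s)=\operatorname{avg}_{s'}\chi(\omega(s,s'))f(s')$. As $s$ varies, $\chi(\omega(s,\cdot))$ runs through all characters of $\mathcal P$. By Parseval's identity, $\|\Omega_\chi f\|=\delta\|f\|$ in $L^2$ of the uniform measure on $\mathcal P$.

The mean of $\chi$ under $\mu_{vu}^s$ is $\Omega_\chi f(s)$ with $f(s')=\overline{\chi(X_u^{s'}(c_v))}$. Let $\tau_{vu}^s$ be the total variation distance of $\mu^s_{vu}$ from uniform. By Cauchy–Schwarz and Parseval on $\mathbb Z_N$, every outcome satisfies
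$$\operatorname{avg}_s\tau^s_{vu}\le\tfrac12\sqrt N\,\delta.\tag{7}$$

*Decomposition.* Fix $v$ and $s$. For $u<v$, let $\mathcal G_u$ be generated by

- all coupling coins used by elements before $v$;
- the pads $s_w$ with $w<u$;
- the coins used to draw $\xi^s_{vw}$ with $w<u$.

The family $(X_u^{s'})_{s'}$ is $\mathcal G_u$-measurable, and $s_u$ is independent of $\mathcal G_u$. Given $\mathcal G_u$, therefore, $m_{vu}^s$ has law $\mu_{vu}^s$, the symbol $\xi^s_{vu}$ is uniform, and the two differ with probability $\tau_{vu}^s$. In particular, $(\xi_{vu}^s)_{u<v}$ are independent and uniform.

For $a\in\mathbb Z_N$, define $\zeta^s_{vu}(a)$ by
$$g_{vu}(a+m^s_{vu})=g_{vu}(a+\xi^s_{vu})+\zeta^s_{vu}(a)+\sum_b\mu^s_{vu}(b)\,g_{vu}(a+b).\tag{8}$$
Substitute (8) into (6). By the choice of $X^s_v$, the first term contributes exactly $\mathcal R$.

*The second term.* Put $w_{vu}=\|g_{vu}\|_\infty$. Since $g_{vu}$ has mean zero, $(\zeta^s_{vu}(a))_u$ is a martingale difference sequence for each fixed $a$. Its conditional variances are at most $4w_{vu}^2\tau_{vu}^s$. Moreover,
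$$\Big|\sum_{u<v}\zeta^s_{vu}(X_v^s(c_u))\Big|\le\sum_{c\in\mathcal K}\sum_a\Big|\sum_{u<v:\ c_u=c}\zeta^s_{vu}(a)\Big| .$$
Take expectations and average over $s$. By orthogonality of martingale differences and (7), the result is at most
$$QN\Big(2\sqrt N\delta\sum_uw_{vu}^2\Big)^{1/2}.$$
The sum of the Euclidean norms of the rows of a matrix $G$ is at most $\gamma(G)$: take the normalized rows as $\mathbf a_v$ and the standard basis as $\mathbf b_u$. Hence $\sum_v(\sum_uw^2_{vu})^{1/2}\le N\gamma(g)$. The second term thus contributes at most $\sqrt2\,QN^{9/4}\sqrt\delta\,\gamma(g)$ in absolute value.

*The third term.* Its contribution is the expectation of $\sum_{u<v}E_{vu}$, where
$$E_{vu}=\operatorname{avg}_{s,s'}g_{vu}\big(X_v^s(c_u)-X_u^{s'}(c_v)+\omega(s,s')\big).$$
This expression is symmetric in $u$ and $v$. The sum therefore equals $\frac12\sum_{v,u}E_{vu}$, and the order on $W$ disappears. This step is essential, because triangular truncation can increase $\gamma$ by an unbounded factor.

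Expand $g_{vu}=\sum_{\chi\ne1}\hat G^\chi_{vu}\,\chi$. Each matrix $\hat G^\chi$ is an average of unimodular multiples of the $G^a$, so $\gamma(\hat G^\chi)\le\gamma(g)$. Fix $\chi$ and keys $c,c'$, and put
$$\mathbf a_v(s)=\mathbf 1[c_v=c']\,\chi(X_v^s(c)),\qquad \mathbf b_u(s')=\mathbf 1[c_u=c]\,\overline{\chi(X_u^{s'}(c'))}.$$
The corresponding part of $\sum_{v,u}E_{vu}$ is
$$\sum_{v,u}\hat G^\chi_{vu}\operatorname{avg}_s\mathbf a_v(s)\,\Omega_\chi\mathbf b_u(s).$$
Since $\|\mathbf a_v\|\le1$ and $\|\Omega_\chi\mathbf b_u\|\le\delta$, its modulus is at most $\delta\gamma(g)$ for every outcome. So the third term contributes at most $\frac12Q^2N\delta\,\gamma(g)$ in absolute value. Adding the two error bounds proves the lemma. ∎

We use the following published facts [1]. Write $G(A,B)=\sum_{v\in A,u\in B}G_{vu}$ and $\|G\|_\square=\max_{A,B}|G(A,B)|$. For real $G$, Grothendieck's inequality gives $\gamma(G)\le8\|G\|_\square$. A randomized polynomial-time algorithm finds $A,B$ with $\mathbb E|G(A,B)|\ge\frac12\|G\|_\square$.

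**Lemma 5** (structured inputs). *A map into the spare nodes with expected value at least $\gamma(g)/(64N)$ can be found in randomized polynomial time.*

*Proof.* Run the algorithm of [1] on every $G^a$, and keep the triple $(a,A,B)$ with the largest $|G^a(A,B)|$. The expectation of this quantity is at least $\gamma(g)/16$.

Take a uniformly random set $V'\subseteq V$, and put $A'=A\cap V'$ and $B'=B\setminus V'$. The diagonal of $G^a$ vanishes, so $\mathbb E_{V'}|G^a(A',B')|\ge|G^a(A,B)|/4$. Since $\sum_bG^b=0$, some $b$ has $G^b(A',B')\ge|G^a(A',B')|/N$.

Map $v$ to $(b,i,z_v)$, where $i=1$ on $A'$, $i=2$ on $B'$, and $i=0$ elsewhere. Choose the $z_v$ independently and uniformly. The pairs between $A'$ and $B'$ contribute $G^b(A',B')$. Every other pair receives a uniform symbol and contributes zero in expectation. ∎

### Proof of Theorem 1

Put $\varrho=(\ln k/\ln N)^{1/4}>60$. The maximality of $q$ gives $\varrho^4<(q+1)^4+35(q+1)^3\le(q+10)^4$. Hence $q>\varrho-10>50$.

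*Size.* A main node is specified by

- one of $Q=q^6N^j\le N^{2q^2}$ keys;
- one of at most $(q^2+q)^q\le N^{q^2}$ sequences of word lengths;
- one of at most $N^{(j+1)(q^2+q)}$ choices of affine functions;
- one of $N^{28q^3}$ choices of pads.

The exponents sum to $q^4+33q^3+8q^2+q\le q^4+34q^3$. With the spare nodes, the total is at most $N^{q^4+35q^3}\le k$.

*Value.* By Lemma 1, Step 5 produces valid main nodes. By (4), the value of this map is the sum in Lemma 4, applied to $g'$.

Fixing $(\alpha_v,\beta_v,\alpha_u,\beta_u)$ fixes the indices of the two copies joined by $uv$. Splitting into these $q^4$ cases gives $\gamma(g')\le q^4\gamma(g)\le Q\gamma(g)$. Also $\sqrt\delta=N^{-7q^2}$.

Let $M$ be the expected value of the output. Lemmas 3, 4 and 5 give
$$M\ge(1-8/q)\sum_e\langle P_e,g_e\rangle-2N^{3-q^2}\gamma(g),\qquad M\ge\frac{\gamma(g)}{64N}.$$
By the second inequality, the error term in the first is at most $128N^{4-q^2}M\le M/q$. Together with Step 1 and (3), this yields
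$$M\ge\Big(1-\frac{10}q\Big)\Psi(g,q^4\ln N)\ge\Big(1-\frac{20}\varrho\Big)\Big(1-\frac{10}\varrho\Big)^4\Psi(g,\ln k)\ge(1-\varepsilon)\Psi(g,\ln k).$$

*Running time.* Step 1 is a convex program in $(P_e,d_e)$. Its set constraints can be separated by minimizing the submodular function $q^4|A|-\sum_{e\subseteq A}d_e$. Its optimum is at least $\max_{e,a}g_e(a)$, so the ellipsoid method [12] reaches relative accuracy $1/q$ in polynomial time. Any $P_e$ with $\langle P_e,g_e\rangle<0$ can be replaced by the uniform law.

Lemma 1 bounds Step 2. The pad set and each word set have at most $k$ elements, so Algorithm 2 can enumerate them. ∎

### Proof of Theorem 2

Let $\phi$ be optimal for $g^\sigma$ and $H'$. Let $P_{uv}$ be the law of $H'_{\phi(u)\phi(v)}+\sigma_{uv}$. The expected value is then $\sum_e\langle P_e,g_e\rangle$. For $A\subseteq V$, the independence of the shifts gives
$$|A|\ln k\ge\mathbb I(\phi|_A;\sigma)\ge\sum_{e\subseteq A}\mathbb I(\phi|_A;\sigma_e)\ge\sum_{e\subseteq A}D(P_e).\tag{9}$$
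For the last step, note that $\sigma_{uv}$ and $H'_{\phi(u)\phi(v)}+\sigma_{uv}$ have the same entropy given $\phi|_A$, and that conditioning reduces entropy. So $(P_e)$ is feasible in (2), which proves the first claim.

Changing $\sigma_e$ changes $\mathrm{val}(g^\sigma,H')$ by at most $2\|g_e\|_\infty$. By the bounded differences inequality, this variable is subgaussian with variance proxy $\nu=\sum_e\|g_e\|_\infty^2$. The expected maximum of $K$ such variables exceeds their largest mean by at most $\sqrt{2\nu\ln K}$. Taking $K=N^{\binom k2}$ proves the second claim. ∎

### Proof of Theorem 3

Choose a prime $N\in[\ln k,2\ln k]$. Define $\operatorname{sgn}$ on $\mathbb Z_N$ through the representatives in $(-N/2,N/2)$. For an optimal $\rho$, put
$$g_{uv}(a)=T_{uv}\operatorname{sgn}a,\qquad P_{uv}(a)=\frac{1+\rho_{uv}\operatorname{sgn}T_{uv}\operatorname{sgn}a}N .$$
Then $D(P_e)\le D_2(\rho_e)$ and $\langle P_e,g_e\rangle=(1-1/N)w_e\rho_e$. Theorem 1, with $S=\operatorname{sgn}H$, gives the lower bound with $\varepsilon_k=\varepsilon+1/N$.

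For the upper bound, write $T_e=\sigma_ew_e$ with independent uniform signs. Fix a tournament $S$, let $\phi$ be optimal for it, and put $\rho_{uv}=|\mathbb E\,\sigma_{uv}S_{\phi(u)\phi(v)}|$. For $e\subseteq A$, convexity gives
$$\mathbb I(\phi|_A;\sigma_e)=\mathbb E\,D_2\big(\big|\mathbb E[\sigma_e\mid\phi|_A]\big|\big)\ge D_2(\rho_e).$$
As in (9), $\rho$ is feasible, so the expected value for this $S$ is at most $\Psi_{\rm cut}$. By the subgaussian bound above, maximizing over the $2^{\binom k2}$ tournaments adds at most $k\|w\|_2$. ∎

### Proof of Corollary 2

A set $A$ spans at most $\min(m,|A|^2/2)\le|A|\sqrt{m/2}$ edges. So the constant $\rho$ on the edges with $D_2(\rho)=\sqrt{2/m}\,\ln k$ is feasible. This gives
$$\Psi_{\rm cut}\ge(1-o(1))(2m)^{3/4}\sqrt{\ln k}.$$
Since $k\sqrt m\le m^{3/4}$, Theorem 3 gives part 1 and the lower bound in part 3.

By Jensen's inequality, the constraint for $A=V$ implies $D_2(\Psi_{\rm cut}/m)\le(n/m)\ln k$. In a $d$-regular graph, every $A$ spans at most $d|A|/2$ edges, so the constant $\rho$ of part 2 is feasible and optimal. Applying the same inequality to a graph with $m$ edges on $(1+o(1))\sqrt{2m}$ vertices gives the upper bound in part 3. ∎

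### Proof of Corollary 3

*Part 1.* Take $\mathbb Z_3=\{0,\pm1\}$ and $g_{uv}(a)=\mathbf 1[a=T_{uv}]-\frac13$. Then $L_d$ equals $\frac23\binom n2$ minus the value. By convexity, $\Psi(g,\ln k)=\binom n2\theta$, where $\theta>0$ solves
$$\frac{2\ln k}{n-1}=D\Big(\frac13+\theta,\frac13-\frac\theta2,\frac13-\frac\theta2\Big)=\Big(\frac94+o(1)\Big)\theta^2 .$$
Thus $\Psi=(\sqrt2/3+o(1))n^{3/2}\sqrt{\ln k}$. Every shift of $g$ is the score of another oriented graph. Theorems 1 and 2 give the claim, since the additive term is $O(kn)=O(n^{3/2})$.

*Part 2.* For fixed $U$, the best $S$ is $U^\top TU$, which gives $L_F=n(n-1)-\|U^\top TU\|_F^2$.

By Theorem 3, every tournament has $\mathrm{Cut}_k(T)\ge(1-o(1))n^{3/2}\sqrt{\ln k}$. Refining a partition does not decrease its net flow, so take an optimal partition with $k$ non-empty parts. Let $U$ consist of its normalized indicator vectors. By Cauchy–Schwarz,
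$$\|U^\top TU\|_F^2\ge\frac{(2\,\mathrm{Cut}_k(T))^2}{n^2}\ge(4-o(1))\,n\ln k .$$

Conversely, let $T$ be a uniformly random tournament. For each $\phi$, let $\mathcal U_\phi$ be the set of $n\times k$ matrices of operator norm at most one whose row $v$ vanishes outside column $\phi(v)$. This is the unit ball of an $n$-dimensional normed space. Orthogonal non-negative columns have disjoint supports, so every feasible $U$ lies in some $\mathcal U_\phi$. Hence
$$\max_U\|U^\top TU\|_F\le\max_\phi\ \sup\{\langle T,U_1SU_2^\top\rangle:\ U_1,U_2\in\mathcal U_\phi,\ \|S\|_F\le1\}.$$

By trilinearity, replacing the three unit balls by $\eta$-nets loses at most a factor $1-3\eta$. In total there are at most $k^n(3/\eta)^{2n+k^2}$ triples of net points. For each, $\|U_1SU_2^\top\|_F\le1$, so the inner product is centred and subgaussian with variance proxy $2$. With $\eta=1/\ln k$,
$$\mathbb E\max_U\|U^\top TU\|_F\le\frac{2\sqrt{n\ln k+3n\ln(3/\eta)}}{1-3\eta}=(2+o(1))\sqrt{n\ln k}.$$
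Some tournament is at most this average, which completes the proof. ∎

### Proof of Corollary 4

There are at most $k^n|\mathcal Y|^{k^2}=e^{(r+o(1))m}$ summaries. By independence of the weights $X_e$, their reconstructions $Y_e$ satisfy $\sum_e\mathbb I(X_e;Y_e)\le(r+o(1))m$. The function $\Delta$ is convex, non-increasing and continuous at $r$, so the expected average loss is at least $\Delta(r)-o(1)$.

For the upper bound, fix $\eta>0$. Symmetrize an optimal channel under $(x,y)\mapsto(-x,-y)$, and mix in a small amount of uniform output. This gives a channel $\pi(y\mid x)$ with a symmetric output law of full support, mutual information below $r$, and loss at most $\Delta(r)+\eta$.

Choose a fixed large prime $N$ and an odd surjection $F:\mathbb Z_N\to\mathcal Y$. We can make the image $\nu$ of the uniform law so close to the output law that $\mathbb E\,\mathrm{KL}(\pi(\cdot\mid X)\,\|\,\nu)<r$. On each edge, put
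$$P_e(a)=\frac{\pi(F(a)\mid X_e)}{|F^{-1}(F(a))|},\qquad\text{so that}\qquad D(P_e)=\mathrm{KL}(\pi(\cdot\mid X_e)\,\|\,\nu).$$
Use the uniform law on all other pairs.

Call a vertex $v$ bad if $\sum_{e\ni v}D(P_e)>2\ln k=(r+o(1))d$. Since $d\to\infty$, the law of large numbers shows that this has probability $o(1)$. Replace $P_e$ by the uniform law on every edge at a bad vertex. The resulting family is feasible in (2) with $R=\ln k$, and its expected average loss is at most $\Delta(r)+\eta+o(1)$.

Apply Theorem 1 to the score (1) restricted to the edges. The loss is bounded and $\varepsilon\to0$, so the resulting summary has expected average loss at most $\Delta(r)+\eta+o(1)$. Letting $\eta\to0$ completes the proof. ∎
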